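# Linear neural network approximation in mean of Banach space valued functions: K-convexity, the curse of dimensionality, and the exact order for $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation in mean of Banach space valued functions on $[0,1]^N$ that are Lipschitz for the maximum norm. The approximants are linear operators with $m$ terms whose coefficients are integrals of the function against scalar measures. They include the normalized neural network operators induced by the $q$-deformed and $\lambda$-parametrized hyperbolic tangent, and their multilayer compositions. If the space is not K-convex, every such operator has worst case error at least $c\,m^{-1/N}$, with $c>0$ absolute. If it is K-convex, any fixed accuracy is reached with polynomially many neurons in $N$. For infinite dimensional $L_p$ spaces we find the exact order for all $m$ and $N$, with constants depending only on $p$. It is governed by the exponent $\frac1\pi\arccos|1-2/p|$. All upper bounds are Jackson type inequalities for networks with one hidden layer. We also obtain the order, uniformly in the dimension, of the approximation numbers of $W^1_p\to L_p$ on the torus for $1<p<\infty$.

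## 1. Introduction

Anastassiou [1] approximates continuous functions on a box, with values in an arbitrary Banach space $X$, by normalized operators $A_n$ built from
$$g_{q,\lambda}(u)=\frac{e^{\lambda u}-qe^{-\lambda u}}{e^{\lambda u}+qe^{-\lambda u}},\qquad q,\lambda>0 .$$
His Theorem 3.1 bounds the error by $\Delta(q)^N\omega_1(f,n^{-\beta})$, $0<\beta<1$, plus a term exponentially small in $n^{1-\beta}$. Here $\Delta(q)>1$, and $\omega_1$ is the modulus of continuity for the maximum norm. His Theorems 3.8 and 3.9 treat multilayer compositions. On the unit cube $A_n$ has $(n+1)^N$ terms, and $X$ plays no role in the estimates. For scalar operators of this kind see [2].

We ask how much better any linear operator with the same number $m$ of terms can be. In the uniform norm a classical argument shows that $m^{-1/N}$ cannot be improved (Remark 2.1). In mean, the answer depends on the geometry of $X$. Let $E_m(N,X)$ be the least worst case mean error of an $m$-term operator on the Lipschitz unit ball (Definition 2.1).

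If $X$ is not K-convex, we prove that $E_m(N,X)\asymp m^{-1/N}$ with absolute constants. For $\lambda\ge1+|\ln q|+\ln N$ the operator $A_n$ attains this order, so no linear choice of activation, depth or coefficients improves on it by more than an absolute factor. If $X$ is K-convex, polynomially many neurons in $N$ give any fixed accuracy.

For an infinite dimensional $X=L_p$, $1\le p\le\infty$, put
$$\theta_p=\tfrac1\pi\arccos\left|1-\tfrac2p\right| .$$
We prove, with constants depending only on $p$, that
$$E_m(N,L_p)\asymp\begin{cases}1,& m\le eN,\\[1mm] \left(\dfrac{\ln(eN/\ln m)}{\ln m}\right)^{\theta_p},& eN\le m\le e^N,\\[3mm] N^{-\theta_p}\,m^{-1/N},& m\ge e^N.\end{cases}\tag{1}$$
For example, in high dimension $N^j$ neurons give an error of exact order $j^{-1/2}$ in $L_2$ and $j^{-1/3}$ in $L_4$ or $L_{4/3}$. In $L_1$ the error stays of order $1$.

The closest earlier results are those of Kühn, Sickel and Ullrich [10] and Kühn, Mayer and Ullrich [9]. By counting lattice points they obtain the three regimes of (1), with exponent $1/2$, for the approximation numbers of $W_2^1\to L_2$ on the torus. Our case $p=2$ is close to theirs, and Theorem 3.7 extends their result to $1<p<\infty$. Sharpness of scalar network estimates in fixed dimension is studied in [5], and Banach space valued networks for Barron type classes in [8].

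Our upper bounds rest on Pisier's holomorphy theorem [17]. Mendel and Naor [14] and Eskenazis and Ivanisvili [4] used it for functions on the discrete cube that have no Walsh coefficients of low degree, and the angle $2\pi\theta_p$ occurs in the estimates of [4]. The heat smoothing conjecture of [14] was recently disproved for $1<p<2$ in [19], and vector valued angles of holomorphy are studied in [20]. Hebisch, Mauceri and Meda [6] showed that holomorphy in the complementary angle is necessary for dilation-uniform Ornstein–Uhlenbeck multipliers. We know of no earlier lower bound in which this angle governs arbitrary operators of finite rank. Other borrowed ideas are credited where they are used.

The networks that attain our upper bounds have one hidden layer:
$$\sum_{j=1}^m c_j\,g_{q,\lambda}(\langle a_j,x\rangle+b_j),\qquad a_j\in\mathbb R^N,\ b_j\in\mathbb R,\ c_j\in X. \tag{2}$$
The $a_j,b_j$ do not depend on $f$, and the $c_j$ are integrals of $f$. We do not bound the size of the $c_j$, and we make no claim about coefficients chosen nonlinearly.

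## 2. About $m$-term operators and the rate $R_\theta$

Let $Q=[0,1]^N$ and $X\neq\{0\}$. We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, and
$$\omega_1(f,\delta)=\sup_{|x-y|_\infty\le\delta}\|f(x)-f(y)\|,\qquad \|f\|_{\rm Lip}=\max\Big\{\sup_x\|f(x)\|,\ \sup_{\delta>0}\frac{\omega_1(f,\delta)}\delta\Big\}.$$
The inequality $\omega_1(f,a\delta)\le(1+a)\omega_1(f,\delta)$ is used without mention. Constants $c,C,\dots$ never depend on $N,m,n,k,f,q,\lambda$.

**Definition 2.1.** An *$m$-term operator* is a map
$$Lf=\sum_{j=1}^m\Big(\int_Qf\,d\mu_j\Big)\psi_j,\qquad f\in C(Q,X),$$
where the $\mu_j$ are finite real signed measures and the $\psi_j$ are bounded real Borel functions. It is a *network operator* if $\psi_j(x)=g_{q,\lambda}(\langle a_j,x\rangle+b_j)$. Put
$$e(L,X)=\sup_{\|f\|_{\rm Lip}\le1}\int_Q\|Lf(x)-f(x)\|\,dx .$$
Let $E_m(N,X)$ and $E^{\rm net}_m(N,X)$ be the infima of $e(L,X)$ over all $m$-term operators and over the network ones, respectively.

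The $\psi_j$ may be the outputs of the last hidden layer of a fixed network of any depth.

**Definition 2.2.** Let $k(m,N)$ be the largest integer $k\in[1,N]$ with $(eN/k)^k\le m$, and let it be $1$ if there is none. For $0\le\theta\le\frac12$ put
$$R_\theta(m,N)=k(m,N)^{-\theta}\,m^{-1/N}.$$

The function $(eN/k)^k$ increases on $(0,N]$. Inverting it shows that $R_{\theta_p}$ is equivalent to the right side of (1). Also
$$\lim_{N\to\infty}R_\theta(N^j,N)=j^{-\theta},\qquad j=3,4,\dots \tag{3}$$

**Remark 2.1.** (i) Split $Q$ into $n^N>m$ equal cubes, $n=\lfloor m^{1/N}\rfloor+1$, and put a pyramid on each. Some nonzero combination of the pyramids is annihilated by all the $\mu_j$. Hence the worst case *uniform* error of $L$ is at least $1/(2n)\ge\frac14m^{-1/N}$, for every $X$.

(ii) Complexifying a real $X$ changes $e(L,X)$ by a factor of at most $2$ and does not affect K-convexity. We therefore assume that $X$ is complex.

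We say that $X$ *contains $\ell_p^l$ uniformly* if for each $l$ it has a subspace $2$-isomorphic to $\ell_p^l$. Recall that $X$ is *K-convex* if the Rademacher projections are uniformly bounded on $L_2(\{-1,1\}^l;X)$. Let $\Sigma_\alpha=\{re^{\mathrm i\tau}:r\ge0,\ |\tau|\le\alpha\}$, and let $\varepsilon_i$ be independent random signs. We use the following known facts. For the first three see also [7, Chapter 7].

**(F1)** [17] If $X$ is not K-convex, it contains $\ell_1^l$ uniformly. If it is K-convex, there is $\alpha>0$ such that the operators $e^{-z\Delta}$, $z\in\Sigma_\alpha$, are bounded on $L_2(\{-1,1\}^l;X)$ uniformly in $z$ and $l$. Here $e^{-z\Delta}$ multiplies Walsh functions of degree $j$ by $e^{-zj}$.

**(F2)** If $X$ is K-convex, then $X$ and $X^*$ have finite cotype, and
$$\Big\|\sum\varepsilon_ix_i\Big\|_{L_2}\le C\sup\Big\{\Big|\sum x_i^*(x_i)\Big|:\Big\|\sum\varepsilon_ix_i^*\Big\|_{L_2}\le1\Big\}.$$

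**(F3)** [12] Let $\sigma_i$ be independent, identically distributed, symmetric real variables with all moments finite. In a space of finite cotype, $\|\sum\sigma_ix_i\|_{L_r}\le C\|\sum\varepsilon_ix_i\|_{L_2}$ for $r<\infty$, with $C$ independent of the number of terms.

**(F4)** [11] A symmetric Markov semigroup is contractive on complex $L_p$, $1<p<\infty$, at all complex times in $\Sigma_{\pi\theta_p}$.

The next lemma serves both the lower and the upper bounds, with complementary angles.

**Lemma 2.1.** *Let $0<\alpha\le\pi/2$ and $\beta=\pi/2-\alpha$. Let $G$ be continuous on $\Sigma_\alpha$ and holomorphic near $\Sigma_\alpha\setminus\{0\}$, with*
$$|G(w)|\le B(1+|w|)^{-2}\ \text{ on }\Sigma_\alpha,\qquad\int_0^\infty|G''(re^{\pm\mathrm i\alpha})|\,dr\le B .$$
*Then there is a complex measure $\nu$ on the rays $\arg s\in\{0,\pm\beta\}$ such that, with $C$ absolute,*
$$G(w)=\int e^{-sw}\,d\nu(s)\quad(w\ge0),\qquad\int(1+|s|^{1/2})\,d|\nu|\le CB. \tag{4}$$

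*Proof.* The function $(1+w)^{-2}=\int_0^\infty se^{-s}e^{-sw}ds$ satisfies the hypotheses with an absolute constant. Subtracting a multiple of it, we may assume $G(0)=0$.

Put $u_\pm(r)=G(re^{\pm\mathrm i\alpha})$. Since $u_\pm''$ is integrable and $u_\pm(\infty)=0$, we have $u_\pm'(\infty)=0$ and $|u'_\pm|\le B$. Two integrations by parts show that
$$v_\pm(\sigma)=\int_0^\infty u_\pm(r)e^{\pm\mathrm i\sigma r}dr\quad\text{satisfies}\quad|v_\pm(\sigma)|\le B\min(1,2\sigma^{-2}).$$
For $w>0$, Cauchy's formula on $\partial\Sigma_\alpha$ and Fubini's theorem give
$$G(w)=\frac1{2\pi}\sum_\pm\int_0^\infty\frac{u_\pm(r)\,dr}{we^{\pm\mathrm i\beta}\mp\mathrm ir}=\frac1{2\pi}\sum_\pm\int_0^\infty v_\pm(\sigma)\exp(-\sigma e^{\pm\mathrm i\beta}w)\,d\sigma .$$
This is (4). It extends to $w=0$ by continuity. ∎

**Remark 2.2.** Let $\kappa=\pi/(2\alpha)\ge1$. Let $b(u)$ be $e^{-u}$ or $\big(\frac{l-u}{l+u}\big)^l$, $l\in\mathbb N$. In each case $|b|,|b'|,|b''|\le4$ for $\operatorname{Re}u\ge0$. Put
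$$G_b(w)=b(w^\kappa)(1+w)^{-2\kappa}. \tag{5}$$
On $\Sigma_\alpha$ we have
$$|G_b''(w)|\le C_\kappa\big((\kappa-1)|w|^{\kappa-2}(1+|w|)^{-2\kappa}+(1+|w|)^{-2}\big).$$
So Lemma 2.1 applies with $B$ depending only on $\kappa$, and not on $l$.

We now prepare the test functions. Put
$$\iota(y)=N^{-1/2}(\cos2\pi y_i,\sin2\pi y_i)_{i\le N}\in\mathbb R^{2N},$$
$$\rho(x,y)=\tfrac12|\iota(x)-\iota(y)|^2=1-\frac1N\sum_i\cos2\pi(x_i-y_i).$$
Then $|\iota(y)-\iota(y')|\le2\pi|y-y'|_\infty$. Hence the derivative of $\rho$ in $y$ in a direction $v$ is at most $9\sqrt\rho\,|v|_\infty$ in modulus.

For $x$ uniform in $Q$, the law of $\rho=\rho(x,y)$ does not depend on $y$. From $1-\cos\tau\ge2\tau^2/\pi^2$ on $[-\pi,\pi]$, and from Khintchine's inequality, we get
$$\mathbb E\,e^{-n^2N\rho}\le n^{-N}\quad(n>0),\qquad\mathbb E|1-\rho|^{2j}\le(2j/N)^j\quad(j\in\mathbb N). \tag{6}$$

**Definition 2.3.** A function $F:[0,2]\to\mathbb R$ has *$p$-cost at most $B$* if there are an $L_p$ space $Y$, a map $f:Q\to Y$ with $\|f\|_{\rm Lip}\le B$, and functionals $\Theta_x\in Y^*$ of norm at most $1$, such that
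$$F(\rho(x,y))=\Theta_x(f(y)),\qquad x,y\in Q .$$

For $p>1$ we use complex Gaussians, the familiar test functions of complex hypercontractivity [3].

**Lemma 2.2.** *Let $1<p<\infty$ and $T\ge1$, and let $G_b$ be as in (5) with $\kappa=1/(2\theta_p)$. Then $F(w)=G_b(Tw)$ has $p$-cost at most $C_p\sqrt T$.*

*Proof.* Here $\alpha=\pi\theta_p$ and $\beta=\arcsin|1-2/p|$. Put $W(s)=1+|s|^{1/2}$. By Lemma 2.1 and a dilation, $F(w)=\int e^{-sw}d\nu(s)$, where $\nu$ lives on the rays $\arg s\in\{0,\pm\beta\}$ and $B_0:=\int W\,d|\nu|\le C_p\sqrt T$.

For $z=1/p+\mathrm i\tau$ we have
$$z(1-z)=\frac1{pp'}+\tau^2+\mathrm i\tau\Big(1-\frac2p\Big).$$
The choices $\tau\in\{0,\pm(pp')^{-1/2}\}$ give the arguments $0,\pm\beta$. So each $s$ on our rays is $s=a^2z(1-z)$ with $|z|\le1$ and $0\le a\le(pp'|s|)^{1/2}$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^{2N}$, and put
$$f_s(y)=\varphi(\cdot-a\iota(y))^z,\qquad\Theta_{s,x}=\varphi(\cdot-a\iota(x))^{1-z}.$$
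These are unit vectors of $L_p$ and $L_{p'}$. Completing the square gives
$$\int f_s(y)\,\Theta_{s,x}=e^{-a^2z(1-z)\rho(x,y)}=e^{-s\rho(x,y)} .$$
The derivative of $u\mapsto\varphi(\cdot-u)^z$ in a direction $v$ is $z\langle\cdot-u,v\rangle\varphi(\cdot-u)^z$, whose $L_p$ norm is at most $C_p|v|$. Hence $\|f_s\|_{\rm Lip}\le C_pW(s)$.

Let $P$ be the probability measure $W|\nu|/B_0$. It remains to take
$$Y=L_p(P;L_p),\qquad f(y)=\big(B_0f_s(y)/W(s)\big)_s,\qquad \Theta_x=\Big(\frac{d\nu}{d|\nu|}(s)\,\Theta_{s,x}\Big)_s .\qquad∎$$

For $p=1$ the function $F$ can even have small support. The doubling of the sample in the next proof comes from the work of Nacu and Peres [16] on Bernoulli factories.

**Lemma 2.3.** *Fix $\chi\in C^2[-1,1]$ with $\chi(\frac12)=1$ and $\chi=0$ on $[-1,\frac1{2e}]$. For real $n\ge1$, the function $F(w)=\chi(\frac12e^{-n^2w})$ has $1$-cost at most $Cn$.*

*Proof.* Let $\Omega$ be the probability space of pairs $(\gamma,\tau)$, with $\gamma$ standard Gaussian in $\mathbb R^{2N}$ and $\tau$ independent and uniform in $[0,2\pi]$. Put
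$$t_y=n\langle\gamma,\iota(y)\rangle+\tau,\qquad u_y=\sqrt2\cos(t_y/2).$$
Then $u_y^2=1+\cos t_y$ is a probability density on $\Omega$, and
$$\|u_y-u_{y'}\|_2\le Cn|y-y'|_\infty,\qquad\int_\Omega u_y^2\cos t_x=\tfrac12e^{-n^2\rho(x,y)}. \tag{7}$$
Let $f_l(y)=(u_y^2)^{\otimes l}\in L_1(\Omega^l)$. Since $1-c^l\le l(1-c)$ for $c\in[-1,1]$,
$$\|f_l(y)-f_l(y')\|_1\le2\|u_y^{\otimes l}-u_{y'}^{\otimes l}\|_2\le2\sqrt l\,\|u_y-u_{y'}\|_2 .$$
Thus $\|f_l\|_{\rm Lip}\le Cn\sqrt l$.

Fix $x$. For a set $I$ of coordinates of $\Omega^l$, let $S_I$ be the average of $\cos t_x$ over these coordinates, and put $S_l=S_{\{1,\dots,l\}}$. By (7) and the law of large numbers,
$$a_l:=\int\chi(S_l)f_l(y)\longrightarrow F(\rho(x,y)).$$
Put $D_1=\chi(S_1)$ and $D_{2l}=\chi(S_{2l})-\mathbb E_I\chi(S_I)$, where $I$ is a uniformly random $l$-element subset of $\{1,\dots,2l\}$. Then $\int D_{2l}f_{2l}(y)=a_{2l}-a_l$.

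At every point of $\Omega^{2l}$, the variable $S_I$ has mean $S_{2l}$ and variance at most $1/l$. Taylor's formula therefore gives $|D_{2l}|\le\|\chi''\|_\infty/(2l)$. So
$$F(\rho(x,y))=\sum_{l=1,2,4,\dots}\int(lD_l)\,\frac{f_l(y)}l,\qquad\|lD_l\|_\infty\le C .$$
The map $(f_l/l)_l$ takes values in the $\ell_1$-sum of the spaces $L_1(\Omega^l)$. It does not depend on $x$, and its Lipschitz norm is at most $Cn\sum_{l=1,2,4,\dots} l^{-1/2}$. ∎

For the upper bounds we work on $\mathbb T^N=(\mathbb R/2\mathbb Z)^N$, with normalized measure and characters $e^{\mathrm i\pi\langle\xi,x\rangle}$, $\xi\in\mathbb Z^N$. The norm of $L_r(\mathbb T^N;X)$ is $\|\cdot\|_r$. Let $H_z$ be the multiplier $e^{-z|\xi|^2}$, and let $\Pi_j$ be the projection on the frequencies with $|\xi|^2=j$.

For $t>0$ we have $H_tf(x)=\mathbb Ef(x+\sqrt{2t}\,\gamma/\pi)$, with $\gamma$ standard Gaussian in $\mathbb R^N$. For $\operatorname{Re}z>0$, integrating the modulus of the Gaussian kernel gives, for all $X$ and $r$,
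$$\|H_z\|\le(\cos\arg z)^{-N/2}. \tag{8}$$
We shall need a bound that is free of $N$:
$$K:=\sup_N\ \sup_{z\in\Sigma_{\pi\theta}}\|H_z\|_{L_r(\mathbb T^N;X)\to L_r(\mathbb T^N;X)}<\infty. \tag{9}$$

**Lemma 2.4.** *If $X=L_p$, $1<p<\infty$, then (9) holds with $r=p$, $\theta=\theta_p$, $K=1$. If $X$ is K-convex, it holds with $r=2$ and some $\theta\in(0,\frac12)$. Moreover, (9) with $0<\theta\le\frac12$ implies*
$$\|\Pi_j\|\le Ke^{aj},\qquad a=\pi\cot\pi\theta. \tag{10}$$

*Proof.* The first claim follows from (F4) and Fubini's theorem.

For the second, let $f$ be a trigonometric polynomial, let $h>0$, and let $z$ lie in the sector of (F1). For $\varepsilon\in\{-1,1\}^{N\times l}$ put $u_i(\varepsilon)=\frac h\pi\sum_{j\le l}\varepsilon_{ij}$. Apply $e^{-\zeta\Delta}$, $\zeta=z/(lh^2)$, to the function $\varepsilon\mapsto f(x+u(\varepsilon))$, and integrate in $x$. By translation invariance, $\mathbb E\|M_\varepsilon f\|_2^2\le C\|f\|_2^2$, where $M_\varepsilon$ is the multiplier
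$$\prod_{i,j}\Big(1-(1-e^{-\zeta})\big(\sin^2h\xi_i+\mathrm i\varepsilon_{ij}\sin h\xi_i\cos h\xi_i\big)\Big).$$
As $l\to\infty$ this tends in probability to $\exp(-zh^{-2}\sum_i\sin^2h\xi_i)$. Use Fatou's lemma and let $h\to0$.

Finally, $\Pi_j=\frac1{2\pi}\int_{-\pi}^\pi e^{j(a+\mathrm i\tau)}H_{a+\mathrm i\tau}\,d\tau$, which gives (10). ∎

K-convexity controls the gradient of a mollified function, an idea that goes back to [13].

**Lemma 2.5.** *Let $X$ be K-convex and satisfy (9), with $1<r<\infty$ and $\theta>0$. Then*
$$\|H_zf-f\|_r\le C\,\omega_1(f,|z|^{1/2}),\qquad f\in C(\mathbb T^N,X),\ z\in\Sigma_{\pi\theta}.$$

*Proof.* First let $z=t>0$. Put $\delta=\sqrt t$ and $\omega=\omega_1(f,\delta)$. Let $Y_1,\dots,Y_N$ be independent with density $w(u)=c\exp(-1/(1-u^2))$ on $(-1,1)$. The variables $\sigma_i=-w'(Y_i)/w(Y_i)$ are symmetric and have all moments.

The smooth function $F(x)=\mathbb Ef(x+\delta Y)$ satisfies $\|F-f\|_\infty\le\omega$ and
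$$\delta\,\partial_iF(x)=\mathbb E\big[\sigma_i\,(f(x+\delta Y)-f(x))\big].$$
By (F3) in $X^*$,
$$\delta\Big|\sum x_i^*(\partial_iF(x))\Big|\le\omega\,\mathbb E\Big\|\sum\sigma_ix_i^*\Big\|\le C\omega\Big\|\sum\varepsilon_ix_i^*\Big\|_{L_2}.$$
By (F2), and then (F3) in $X$, we get $\|\sum\gamma_i\partial_iF(x)\|_{L_r}\le C\omega/\delta$ for each $x$. Integration along segments and translation invariance give
$$\|H_tF-F\|_r\le\frac{\sqrt{2t}}\pi\Big(\int_{\mathbb T^N}\mathbb E\Big\|\sum\gamma_i\partial_iF(x)\Big\|^rdx\Big)^{1/r}. \tag{11}$$
This is at most $C\omega$, which settles the real case.

In general put $t=|z|$ and $H_u'=\frac d{du}H_u$. Cauchy's estimate gives $\|H_u'\|\le C/u$ for $u>0$. Since $H_u'H_u=H_{2u}'$,
$$\|H_t'f\|_r=\Big\|\sum_{j\ge0}H'_{2^jt}(f-H_{2^jt}f)\Big\|_r\le\frac Ct\sum_{j\ge0}2^{-j/2}\,\omega_1(f,\sqrt t).$$
The claim now follows from (9) and
$$H_zf-f=(H_z-I)(f-H_tf)+\int_0^zH_\zeta H_t'f\,d\zeta .\qquad∎$$

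## 3. Multivariate lower bounds and optimal neural network approximations

All our lower bounds come from one trace estimate.

**Theorem 3.1.** *Let $1\le p<\infty$, and let $X$ contain $\ell_p^l$ uniformly. Let $F\in C^1[0,2]$ satisfy $F(0)=1$ and have $p$-cost at most $B$, where $B\ge1$. Put*
$$\eta^2=\mathbb E\big(|F(\rho)|+B^{-1}\sqrt\rho\,|F'(\rho)|\big)^2 .$$
*If $32\,\eta\sqrt m<1$, then $E_m(N,X)\ge1/(8B)$.*

*Proof.* Suppose that an $m$-term operator $L$ has $e(L,X)<1/(8B)$. Then $e(L,\ell_p^l)\le1/(4B)$ for all $l$. On a compact subset of an $L_p$ space, the identity is a uniform limit of averaging projections onto isometric copies of $\ell_p^l$. Hence
$$e(L,Y)\le1/(4B) \tag{12}$$
for every $L_p$ space $Y$. The same holds for $Y=L_2(Q)$, which embeds isometrically in an $L_p$ space by Gaussian variables.

Consider the kernel
$$A(x,z)=\sum_{j=1}^m\psi_j(x)\int_QF(\rho(z,y))\,d\mu_j(y).$$
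With $f$ and $\Theta_x$ from Definition 2.3 we have $A(x,x)-1=\Theta_x(Lf(x)-f(x))$. So (12) gives
$$\int_Q|A(x,x)-1|\,dx\le\tfrac14. \tag{13}$$

Next let $\tilde f(y)=F(\rho(\cdot,y))\in L_2(Q)$. Then $\|\tilde f(y)\|\le\eta$, $\|\tilde f\|_{\rm Lip}\le9B\eta$ and $L\tilde f(x)=A(x,\cdot)$. By (12),
$$\int_Q\|A(x,\cdot)\|_2\,dx\le\eta+\tfrac94\eta\le4\eta .$$
Thus $U=\{x:\|A(x,\cdot)\|_2\le8\eta\}$ has measure at least $\frac12$.

The operator on $L_2(Q)$ with kernel $1_U(x)A(x,z)$ has rank at most $m$ and Hilbert–Schmidt norm at most $8\eta$. Its trace is $\int_UA(x,x)\,dx$, which is at least $\frac14$ by (13). Hence $\frac14\le8\eta\sqrt m$, a contradiction. ∎

**Theorem 3.2.** *Let $1\le p<\infty$, and let $X$ contain $\ell_p^l$ uniformly. Then*
$$E_m(N,X)\ge c_p\,R_{\theta_p}(m,N)\qquad\text{for all }m,N\in\mathbb N .$$

*Proof.* Let $p=1$, so that $\theta_p=0$. Take $F$ from Lemma 2.3 and $B=Cn$. This $F$ vanishes for $w\ge n^{-2}$, and $|F|\le C$, $|F'|\le Cn^2$. By (6),
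$$\eta^2\le C\,\mathbb P(\rho\le n^{-2})\le C(e/n)^N .$$
Theorem 3.1 applies with $n=C_1m^{1/N}$, for a large absolute $C_1$, and gives the claim.

Now let $p>1$, $\theta=\theta_p$ and $\kappa=1/(2\theta)$. Take $F(w)=G_b(Tw)$ and $B=C_p\sqrt T$ from Lemma 2.2, with $C_p\ge1$. Differentiating (5) gives
$$|F(\rho)|+B^{-1}\sqrt\rho\,|F'(\rho)|\le C\big(|b|+|b'|\big)\big((T\rho)^\kappa\big). \tag{14}$$
We make two choices of $b$.

(i) Let $b(u)=e^{-u}$ and $T=n^2N^{2\theta}$, $n\ge1$. Then $(T\rho)^\kappa=N(n^2\rho)^\kappa\ge N(n^2\rho-1)$. By (6) and (14), $\eta^2\le C(e^2/n)^N$. Taking $n=C_1m^{1/N}$ with $C_1=C_1(p)$ large, we obtain
$$E_m(N,X)\ge cN^{-\theta}m^{-1/N}. \tag{15}$$

(ii) Let $j\in\mathbb N$, $l=j+1$, $b(u)=\big(\frac{l-u}{l+u}\big)^l$ and $T=l^{2\theta}$. Then $(T\rho)^\kappa=l\rho^\kappa$, and the right side of (14) is at most
$$C\left|\frac{1-\rho^\kappa}{1+\rho^\kappa}\right|^j\le C^{j+1}|1-\rho|^j .$$
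By (6), $(32\eta)^2\le(C_2j/N)^j$ for some $C_2\ge1$. Therefore
$$E_m(N,X)\ge cj^{-\theta}\qquad\text{if }m<\big(N/(C_2j)\big)^j. \tag{16}$$

Put $k=k(m,N)$. If $N\le16eC_2^2k$, then (15) gives the claim. Otherwise the definition of $k$ yields
$$m<(eN/k)^{2k}\le\big(N/(4C_2k)\big)^{4k},$$
and (16) with $j=4k$ gives the claim. ∎

For the upper bounds we distinguish three cases.

**Notation 3.1.** A triple $(X,\theta,r)$ is *admissible* if one of the following holds:

(a) $X$ is arbitrary, $\theta=0$ and $r=\infty$;

(b) $X$ is K-convex and satisfies (9), with $0<\theta<\frac12$ and $1<r<\infty$;

(c) $X$ is a Hilbert space, $\theta=\frac12$ and $r=2$.

In the next two theorems the constants depend only on the triple. In case (a) they are absolute.

**Theorem 3.3.** *Let $(X,\theta,r)$ be admissible and $n,k\in\mathbb N$. Assume either $k=N$, or $n=1$, $k\le N$ and $\theta>0$. There is a real even multiplier $V$, supported in $|\xi|_1\le Dnk$ for a constant $D\in\mathbb N$, such that $V1=1$ and*
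$$\|Vf-f\|_r\le C\,\omega_1\big(f,k^{-\theta}/n\big),\qquad f\in C(\mathbb T^N,X). \tag{17}$$

*Proof.* Put $t=k^{-2\theta}n^{-2}$. Note that $|\xi|_1\le\min(|\xi|^2,\sqrt N|\xi|)$ on $\mathbb Z^N$.

*Case (c).* Let $V$ be the projection on $|\xi|^2\le1/t$. By Parseval's identity $\|f-Vf\|_2\le2\|f-H_tf\|_2$, and Lemma 2.5 applies.

*Case (b).* Put $\alpha=\pi/2-\pi\theta$, so that $\kappa=1/(1-2\theta)>1$. Let $G(w)=e^{-w^\kappa}(1+w)^{-2\kappa}$, and let $W$ be the multiplier $G(t|\xi|^2)$. By Remark 2.2, $W=\int H_{ts}\,d\nu(s)$, where $\nu$ lives on $\Sigma_{\pi\theta}$ and $\int d\nu=1$. Lemma 2.5 and (4) give
$$\|Wf-f\|_r\le C\,\omega_1(f,\sqrt t). \tag{18}$$
It remains to cut off the spectrum of $W$.

Suppose first that $n=1$. Then $(tj)^\kappa=j(j/k)^{\kappa-1}$. Choose $D$ with $D^{\kappa-1}\ge a+1$, where $a$ is as in (10). Then $G(tj)\|\Pi_j\|\le Ke^{-j}$ for $j>Dk$. So
$$V=\sum_{j\le Dk}G(tj)\Pi_j\quad\text{satisfies}\quad\|W-V\|\le Ke^{-k}.$$
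Since $W-V$ annihilates constants,
$$\|(W-V)f\|_r\le Ke^{-k}\omega_1(f,1)\le C\omega_1(f,k^{-\theta}).$$
Together with (18) this proves (17).

Suppose now that $k=N$. Write $W=H_{1/n^2}\widetilde W$, where $\widetilde W$ is the multiplier $\widetilde G(t|\xi|^2)$ and $\widetilde G(w)=e^{N^{2\theta}w}G(w)$. On $\Sigma_{\alpha/2}$ we have $\operatorname{Re}w^\kappa\ge|w|^\kappa/\sqrt2$, and Young's inequality gives $N^{2\theta}|w|\le CN+|w|^\kappa/2$. Thus Lemma 2.1 applies to $\widetilde G$ with the angle $\alpha/2$ and $B=C^N$. By (8), $\|\widetilde W\|\le C_3^N$.

Let $\Lambda(u)=(1-|u|)_+$, so that $\sum_{j\in\mathbb Z}\Lambda(u-j)=1$. The function $h_j(u)=e^{-u^2}\Lambda(u-j)$ has $W_2^1(\mathbb R)$ norm at most $Ce^{-|j|}$. So it is the Fourier transform of a function of $L_1$ norm at most $Ce^{-|j|}$. Let $H^\flat$ be the multiplier
$$\sum_{j\in\mathbb Z^N,\ |j|_1\le D_1N}\ \prod_{i=1}^Nh_{j_i}(\xi_i/n).$$
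It is real, even and supported in $|\xi|_1\le(D_1+1)nN$. Moreover,
$$\|H_{1/n^2}-H^\flat\|\le\sum_{|j|_1>D_1N}C^Ne^{-|j|_1}\le (C')^Ne^{-D_1N/2}.$$
For $D_1$ large, $W^\flat=H^\flat\widetilde W$ therefore satisfies $\|W-W^\flat\|\le2^{-N}$.

Let $J$ be convolution with a product of $N$ Jackson kernels. These are even nonnegative trigonometric polynomials of degree at most $2n$, of mass $1$, and with second moment at most $Cn^{-2}$. Then $\|Jf-f\|_\infty\le C\sqrt N\,\omega_1(f,1/n)$. Put $V=J+W^\flat(I-J)$. Since
$$I-V=(I-J)(I-W)+(W-W^\flat)(I-J),$$
we obtain
$$\|Vf-f\|_r\le2\|Wf-f\|_r+C\sqrt N\,\|W-W^\flat\|\,\omega_1(f,1/n). \tag{19}$$
Now (17) follows from (18) and $\omega_1(f,1/n)\le2N^\theta\omega_1(f,N^{-\theta}/n)$.

*Case (a).* We use a squared kernel, in the spirit of Yudin [18]. On $[-1,1]$ let $h_1(u)=\sqrt{2n}\cos(\pi nu/2)$ for $|u|\le1/n$, and $h_1(u)=0$ otherwise. Put $h(x)=\prod_ih_1(x_i)$, and let $W$ be convolution with the probability density $h^2$. Then $\|Wf-f\|_\infty\le\omega_1(f,1/n)$.

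The numbers $|\hat h(\xi)|^2$ form a product probability on $\mathbb Z^N$ with $\mathbb E\xi_i^2=n^2/4$. Let $h^\flat$ be the Fourier sum of $h$ over $|\xi|_1\le nN$. Chebyshev's inequality gives $\|h-h^\flat\|_2^2\le1/N$. So the convolution $W^\flat$ with $(h^\flat)^2$ satisfies $\|W-W^\flat\|\le2/\sqrt N$. Define $V$ as above and apply (19). ∎

We pass to networks by Mhaskar's method [15] of taking differences in the inner weights.

**Theorem 3.4.** *Let $(X,\theta,r)$ be admissible, $q,\lambda>0$ and $m,N\in\mathbb N$. There is a network operator $L$ with $m$ neurons such that*
$$\|Lf-f\|_{L_r(Q;X)}\le C\,\omega_1\big(f,R_\theta(m,N)\big),\qquad f\in C(Q,X). \tag{20}$$

*Proof.* Extend $f$ to $\mathbb T^N$ evenly in each variable. This does not increase $\omega_1$. Take $V$ from Theorem 3.3. Its multiplier $v$ is, by construction, even in each variable. Hence $Vf-f$ has the same $L_r$ norm on $Q$ as on $\mathbb T^N$. Applying (17) to a character shows that $|v|\le C$.

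Put $d=Dnk$ and $\Xi=\{\xi\in\mathbb Z^N:|\xi|_1\le d\}$. Then
$$Vf(x)=f(0)+\sum_{\xi\in\Xi}v(\xi)\,c_\xi\cos\pi\langle\xi,x\rangle,\qquad c_\xi=\int_{\mathbb T^N}(f(y)-f(0))\cos\pi\langle\xi,y\rangle\,dy .$$
Each $c_\xi$ is an integral of $f$ against a real measure on $Q$, and $\|c_\xi\|\le\omega_1(f,1)$.

Let $s=\lceil24d+\ln|\Xi|\rceil$. On $Q$, each cosine differs from its Taylor polynomial of degree less than $s$ by at most $(\pi d)^s/s!\le e^{-s}$. These polynomials contain only monomials $x^\alpha$ with
$$\alpha\in\Gamma=\{\alpha\in\mathbb Z_+^N:|\alpha|_1\le s,\ \#\operatorname{supp}\alpha\le d\}.$$

The function $g=g_{q,\lambda}$ is real analytic and not a polynomial. So there is a point $b$ at which neither $g$ nor any of its derivatives vanishes. Uniformly on $Q$,
$$x^\alpha=\lim_{h\to0}\frac1{h^{|\alpha|_1}g^{(|\alpha|_1)}(b)}\sum_{0\le\beta\le\alpha}(-1)^{|\alpha-\beta|_1}\binom\alpha\beta g(h\langle\beta,x\rangle+b).$$
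Here $\alpha\in\Gamma$ implies $\beta\in\Gamma$, and the neuron with $\beta=0$ is a nonzero constant. For small $h$ we thus get a network operator $L$ with $|\Gamma|$ neurons such that
$$\sup_Q\|Lf-Vf\|\le C|\Xi|e^{-s}\omega_1(f,1)\le C\omega_1(f,1/d).$$
Since $1/d\le k^{-\theta}/n$, the operator $L$ satisfies (17) on $Q$.

We now count the neurons. We have $|\Xi|\le\binom{2N+d}d$ and $|\Xi|\le2^N\binom{N+d}N$. If $k=N$, then $s\le CnN$ and $|\Gamma|\le\binom{N+s}N$. If $n=1$, then $\ln|\Xi|$ and $s$ are at most $Ck\ln(eN/k)$, and $|\Gamma|\le|\Xi|\,2^{s+d}$. Hence, for some $C_4\ge2$,
$$\max(|\Xi|,|\Gamma|)\le\begin{cases}(C_4n)^N,&k=N,\\(eN/k)^{C_4k},&n=1.\end{cases} \tag{21}$$

If $m\ge C_4^N$, take $k=N$ and $n=\lfloor m^{1/N}/C_4\rfloor$. This gives (20).

Otherwise $m^{-1/N}>1/C_4$. Fix $\delta\in(0,1)$ with $C_4\delta\ln(e/\delta)\le1$, and put $k_0=k(m,N)$. If $\theta=0$ or $\delta k_0<1$, then $R_\theta\ge c$, and the one-neuron operator $Lf=f(0)$ satisfies (20). In the remaining case take $n=1$ and $k=\lfloor\delta k_0\rfloor$. Then
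$$C_4k\ln(eN/k)\le k_0\ln(eN/k_0)\le\ln m .$$
So at most $m$ neurons are used, and $k^{-\theta}\le CR_\theta(m,N)$. ∎

Together these theorems yield the main result.

**Theorem 3.5.** *Let $q,\lambda>0$ and $m,N\in\mathbb N$.*

*(i) If $X$ is not K-convex, then, with absolute constants,*
$$c\,m^{-1/N}\le E_m(N,X)\le E_m^{\rm net}(N,X)\le C\,m^{-1/N}.$$
*In particular, accuracy $\epsilon$ requires at least $(c/\epsilon)^N$ terms.*

*(ii) If $X$ is K-convex, there are $\theta>0$ and $C$, depending only on $X$, with $E_m^{\rm net}(N,X)\le CR_\theta(m,N)$. In particular, each fixed accuracy is reached with polynomially many neurons in $N$.*

*(iii) If $X$ is an infinite dimensional $L_p$ space, $1\le p\le\infty$, then*
$$c_pR_{\theta_p}(m,N)\le E_m(N,X)\le E_m^{\rm net}(N,X)\le C_pR_{\theta_p}(m,N).$$

*Proof.* Part (i) follows from (F1), Theorem 3.2 with $p=1$, and case (a) of Theorem 3.4. Part (ii) follows from Lemma 2.4, Theorem 3.4 and (3).

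In (iii) the cases $p=1,\infty$ fall under (i). For $1<p<\infty$ the space contains every $\ell_p^l$ isometrically, and $(X,\theta_p,p)$ is admissible by Lemma 2.4. Apply Theorems 3.2 and 3.4. ∎

We return to the operators of [1]. On $Q$ they are
$$A_nf(x)=\frac{\sum_jf(j/n)\prod_iM_{q,\lambda}(nx_i-j_i)}{\sum_j\prod_iM_{q,\lambda}(nx_i-j_i)},\qquad M_{q,\lambda}(u)=\tfrac14\big(g_{q,\lambda}(u+1)-g_{q,\lambda}(u-1)\big),$$
where $j$ runs over $\{0,\dots,n\}^N$.

**Theorem 3.6.** *If $\lambda\ge1+|\ln q|+\ln N$, then for every $X$ and $f\in C(Q,X)$, with $C$ absolute,*
$$\sup_Q\|A_nf-f\|\le C\,\omega_1(f,1/n).$$
*If $X$ is not K-convex, every $(n+1)^N$-term operator $L$ has $e(L,X)\ge c/n$, with $c$ absolute. This applies to every multilayer composition $A_{n_r}\cdots A_{n_1}$ with $\min_i n_i=n$, for all $q,\lambda>0$.*

*Proof.* Put $\mu=\ln q/(2\lambda)$, so that $|\mu|\le\frac12$. A direct computation gives
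$$M_{q,\lambda}(u)=\frac{\sinh2\lambda}{2\big(\cosh2\lambda(u-\mu)+\cosh2\lambda\big)} .$$
The node nearest to $nx_i$ contributes at least $\frac14\tanh2\lambda\ge\frac15$ to the $i$th factor of the denominator of $A_n$. For $|u|\ge2$,
$$M_{q,\lambda}(u)\le e^{\lambda(3-2|u|)}\le N^{-1}e^{-2(|u|-2)}.$$
Under the product probability on $j$ that defines $A_nf(x)$, we therefore have
$$\mathbb E|nx-j|_\infty\le2+\sum_{i=1}^N\mathbb E\big[|nx_i-j_i|\,1_{|nx_i-j_i|\ge2}\big]\le C .$$
This proves the first claim.

A composition that contains $A_n$ as a factor is an $(n+1)^N$-term operator. So the second claim is Theorem 3.5(i). ∎

We finish with the scalar consequence announced in the introduction. Give the real space $W_p^1(\mathbb T^N)$ the norm $\|f\|_p+\||\nabla f|\|_p$. Let $a_m(N,p)$ be the distance, in operator norm, from the embedding $W_p^1\to L_p$ to the operators of rank at most $m$.

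**Theorem 3.7.** *For $1<p<\infty$ and all $m,N\in\mathbb N$,*
$$c_pR_{\theta_p}(m,N)\le a_m(N,p)\le C_pR_{\theta_p}(m,N).$$

*Proof.* Put $\mathcal D=\||\nabla f|\|_p$. By (11), $\|H_tf-f\|_p\le C\sqrt t\,\mathcal D$. Also $\|Jf-f\|_p\le C\sqrt N\,\mathcal D/n$. By (10), $\|H_t-\Pi_0\|\le\frac12$ for $t=a+2$. The identity
$$f-\Pi_0f=(f-H_tf)+(H_t-\Pi_0)(f-\Pi_0f)$$
then gives $\|f-\Pi_0f\|_p\le C\mathcal D$.

These three estimates are all that the second half of Lemma 2.5 and cases (b), (c) of Theorem 3.3 use about $f$. So (17) holds with $\delta\mathcal D$ in place of $\omega_1(f,\delta)$. The rank of $V$ is at most $|\Xi|$. The upper bound follows from (21) and the choice of $n,k$ made after it, with $\Pi_0f$ in place of $f(0)$.

For the lower bound let $S$ have rank at most $m$ and $\|I-S\|_{W_p^1\to L_p}<\epsilon$. Replacing $S$ by $SH_t$ with $t$ small, we may assume that its coefficient functionals are measures. After a further small perturbation its range consists of bounded functions. Rescaling the period from $2$ to $1$ turns $S$ into an $m$-term operator $L$.

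Let $f=(f_u)_{u\le l}$ be a $1$-periodic Lipschitz map into $\ell_p^l$. By Khintchine's inequality, almost everywhere
$$\sum_u|\nabla f_u(x)|^p\le C\,\mathbb E\Big\|\sum_i\varepsilon_i\partial_if(x)\Big\|^p\le C\|f\|_{\rm Lip}^p .$$
Applying the bound for $I-S$ to the real and imaginary parts of each $f_u$, we get
$$\int_Q\|Lf-f\|\le C\epsilon\|f\|_{\rm Lip}.$$
Every test map used in the proof of Theorem 3.2 is a function of $\iota(y)$, hence $1$-periodic. That proof therefore gives $C\epsilon\ge c_pR_{\theta_p}(m,N)$. ∎
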